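# Nearly Tight Sample Bounds for Debiasing Social Wisdom on Known Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poll of a social network records what people say after they have influenced one another. Das, Gollapudi, Panigrahy and Salek asked how many of these expressed opinions are needed to estimate the average innate opinion in the Friedkin–Johnsen model. Their main theorem assumes that certain debiasing coefficients are non-negative. Without this assumption, their argument gives a sample size proportional to $\ell^2$, where $\ell$ is the $\ell_1$ norm of the coefficients.

We introduce the *coverage number* $\kappa\le(\ell+1)/2$ of a network, the value of a linear program that equals 1 exactly when the coefficients are non-negative. Suppose that the network and its conformity parameters are known, opinions lie in $[0,1]$, and a sample returns an exact equilibrium opinion. We prove that on every network with $n$ nodes,
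$$O\left(\kappa\cdot\min\left\{\ell,\ \frac{\kappa\log n}{\log 2\kappa}\right\}\cdot\frac{\log(1/\delta)}{\epsilon^2}\right)$$
non-adaptive samples give error $\epsilon$ with probability $1-\delta$. The first term of the minimum is attained in polynomial time, while the second bounds the sample size only. For $\kappa$ above an absolute constant, small $\epsilon,\delta$, and $n$ polynomially large in $\kappa/(\epsilon\delta)$, we show that the bound is worst-case optimal up to a factor $O(\log\log n)$, even among adaptive algorithms.

**Keywords:** Wisdom of crowds, Friedkin–Johnsen model, sample complexity

## 1. INTRODUCTION

The average of many independent judgments is often accurate, but social influence can spoil it [12]. In the model of Friedkin and Johnsen [7], each individual $i$ has a private innate opinion. The opinion she expresses gives weight $\alpha_i$ to this innate opinion and the remaining weight to her neighbors. A pollster who wants the average innate opinion must undo this mixing from a few expressed opinions.

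Das et al. [4] formulated this problem. They wrote the average innate opinion as a linear combination of the expressed opinions, with coefficients $c_i$, and proposed INFLUENCESAMPLING, which polls node $i$ with probability proportional to $|c_i|$. Their Theorem 6 states a sample size of order $H_\alpha^{-1}\epsilon^{-2}\log(1/\delta)$ when all $c_i\ge0$, where $H_\alpha$ is the harmonic mean of the $\alpha_i$. For general signs their argument gives $O(\ell^2\epsilon^{-2}\log(1/\delta))$, where $\ell=\sum_i|c_i|$.

The sign condition is fragile. When individuals conform strongly, degrees that differ by a factor of two can already make $\ell$ of order $1/H_\alpha$. The estimator then subtracts two large, independently sampled quantities. We show that much of this cost is avoidable. What matters is how heavily the crowd must be polled so that every innate opinion receives *at least* its fair share of the weight. We call this quantity the coverage number $\kappa$.

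### Contributions of this study

As in [4], the network and the $\alpha_i$ are known. We take opinions in $[0,1]$, observed exactly at equilibrium. The bounds in this list omit the factor $\epsilon^{-2}\log(1/\delta)$.

- We give a polynomial-time algorithm that uses $O(\kappa\ell)\le O(\kappa/H_\alpha)$ samples on every network, directed or undirected (Section 4.1). This is never worse than $O(\ell^2)$. It extends the rate of [4] from networks with $\kappa=1$ to all networks with bounded $\kappa$.

- We show that $O(\kappa^2\log n/\log2\kappa)$ samples also suffice, with no claim on running time (Section 4.2). For example, take an undirected graph whose average and minimum degrees are comparable, and whose $\alpha_i$ are within a constant factor of each other. Then $O(\log n)$ samples suffice, however small $H_\alpha$ is.

- We prove a lower bound for all adaptive algorithms on the class of networks with $\kappa\le K$, $\ell\le L$ and at most $n$ nodes (Section 5). It requires $6\le K\le L$, small $\epsilon,\delta$, and $n$ polynomially large in $K/(\epsilon\delta)$. It matches our upper bound within $O(\log\log n)$, and within a constant if $K\ge\log n$ or if $n$ is unrestricted. It also shows that the rate $1/H_\alpha$ cannot hold on all networks, since the worst case is $\Theta(1/H_\alpha^2)$.

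## 2. RELATED WORK

The closest work is that of Das et al. [4], whose problem and model we adopt. It was preceded by the social sampling of Dasgupta, Kumar and Sivakumar [5], in which respondents report on their neighborhoods.

Neumann, Dong and Peng [14] study sampling access to expressed opinions when $\alpha_i=1/(1+d_i)$, with $d_i$ the weighted degree in an undirected graph. In that case the innate and expressed averages coincide. They also recover the innate opinions of random nodes by reading their neighborhoods. This method carries over to general $\alpha_i$ and solves our problem with $O(\bar d\,\epsilon^{-2}\log(1/\delta))$ samples in expectation, where $\bar d$ is the average degree. It needs only local access to the graph, and on sparse graphs it can be the better choice. Our bounds do not grow with the density of the graph. Other sublinear algorithms [1, 6, 11, 17] address the forward problem of computing expressed opinions from innate ones, or more generally a solution of a linear system from its right-hand side.

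Our proofs borrow several ideas. The walk in Section 4.1 adapts the local stopping rule of Lovász and Winkler [13], and the existence of such rules goes back to Rost [16]. Section 4.2 uses power diagrams with cells of prescribed mass [2, 8], in the spirit of the discrete Aleksandrov maximum principle of Kuo and Trudinger [10]. The principle that growth or entropy limits the dimension of spaces of harmonic functions appears in Kleiner [9] and Benjamini et al. [3]. We also use Maurey's sampling argument [15] and the standard two-hypothesis method for lower bounds [18].

## 3. OPINION MODEL

A *network* consists of a set $V$ of $n\ge2$ nodes, a row-stochastic matrix $P$, and conformity parameters $\alpha_i\in(0,1]$. The setting of [4] is an undirected graph with degrees $d_i\ge1$, where $P_{ij}=1/d_i$ for $j$ in the neighborhood $N(i)$. Innate opinions $s\in[0,1]^V$ determine equilibrium expressed opinions $y$ by
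$$y_i=\alpha_is_i+(1-\alpha_i)\sum_jP_{ij}y_j .$$
Put $q_{ij}=(1-\alpha_i)P_{ij}/\alpha_i$ and $q_i=\sum_jq_{ij}=1/\alpha_i-1$. Define the matrix $B$ by
$$(Bf)_i=f_i+\sum_jq_{ij}(f_i-f_j).$$
The equilibrium equation is $s=By$, or equivalently
$$y_i=\frac{s_i+\sum_jq_{ij}y_j}{1+q_i}.\tag{1}$$
Computing the variance of the weighted average (1) gives
$$s_i^2-(By^2)_i=(s_i-y_i)^2+\sum_jq_{ij}(y_j-y_i)^2\ \ge0 .\tag{2}$$
Squares of vectors and inequalities between vectors are taken entrywise, and logarithms are natural.

Let $u=(1/n,\dots,1/n)$. The average innate opinion is $\mu=u^Ts=c^Ty$, where $c=B^Tu$, that is,
$$c_j=\frac1n\left(\frac1{\alpha_j}-\sum_i\frac{1-\alpha_i}{\alpha_i}P_{ij}\right).\tag{3}$$
The formula printed in [4, Lemma 4] divides the terms of this sum by $\alpha_j$ instead of $\alpha_i$. The two agree when all conformity parameters are equal. In general (3) is the one that gives $\mu=c^Ty$, and we read [4] with this correction.

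Write $c=c^+-c^-$ for the positive and negative parts, and let $\ell=\|c\|_1$ and $H_\alpha=n/\sum_i\alpha_i^{-1}$.

**Lemma 1** *The matrix $R=B^{-1}$ exists and is row-stochastic. Moreover $\sum_jc_j=1$ and $\|c^+\|_1=(\ell+1)/2\le1/H_\alpha$.*

Proof. With $\alpha_D=\mathrm{Diag}(\alpha_i)$ we have $R=\sum_{k\ge0}((I-\alpha_D)P)^k\alpha_D\ge0$, and the series converges because every $\alpha_i>0$. From $B\mathbf 1=\mathbf 1$ we get $R\mathbf 1=\mathbf 1$ and $c^T\mathbf 1=1$. Finally, $c_j\le1/(n\alpha_j)$ by (3). ∎

A poll with weights $w\ge0$ measures $w^Ty=(R^Tw)^Ts$, so it gives weight $(R^Tw)_i$ to the innate opinion of $i$. We define the **coverage number** as
$$\kappa=\min\{\|w\|_1:\ w\ge0,\ R^Tw\ge u\}=\min\{\|\nu\|_1:\ \nu\ge u,\ B^T\nu\ge0\}.\tag{4}$$
The two programs correspond under $\nu=R^Tw$, which preserves the sum of the entries. From now on $w,\nu$ denote an optimal pair.

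**Lemma 2** *We have $1\le\kappa\le(\ell+1)/2$, and $\kappa=1$ if and only if $c\ge0$. On an undirected graph,*
$$\kappa\le\frac{\frac1n\sum_id_i\alpha_i}{\min_id_i\alpha_i}.$$

Proof. Since $\nu\ge u$, we have $\kappa\ge1$. Equality forces $\nu=u$, and hence $c=w\ge0$. Since $R^Tc^+\ge R^Tc=u$, the vector $c^+$ is feasible. So $\kappa\le(\ell+1)/2$, which equals 1 if $c\ge0$.

On an undirected graph let $x_i=d_i\alpha_i$. Then $(B^Tx)_j=d_j-\sum_{i\in N(j)}(1-\alpha_i)\ge0$, so $x/(n\min_ix_i)$ is feasible in the second program. ∎

Note that $c\ge0$ implies $\ell=1$. Under the sign condition of [4], the factor $1/H_\alpha$ is therefore unnecessary, and the difficulty of the problem lies in the signed case.

## 4. ESTIMATING THE AVERAGE INNATE OPINION

An algorithm knows the network, and a *sample* reveals $y_i$ at a node $i$ of its choice. We call the algorithm *$(\epsilon,\delta)$-accurate* if, for every $s\in[0,1]^V$, its output is within $\epsilon$ of $\mu$ with probability at least $1-\delta$. Its sample size is the largest number of samples it ever takes. By the Markov and Hoeffding inequalities, it suffices to control the mean squared error.

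**Fact 3** *If $E(\hat\mu-\mu)^2\le\epsilon^2/4$, then a median of $\lceil8\log(1/\delta)\rceil$ independent copies of $\hat\mu$ is within $\epsilon$ of $\mu$ with probability at least $1-\delta$.*

### 4.1 Coupled Sampling

Our first algorithm pairs each negatively weighted respondent with a positively weighted one whose opinion is likely to be close. Put
$$a=w+c^-,\qquad A=\|a\|_1=\kappa+\frac{\ell-1}2\le\ell,\qquad h=\nu-u\ge0 .$$
Then $\mu=w^Ty+(c^+-a)^Ty$. Since $B^Th=w-c=a-c^+$, we can define $v_j$ by either side of the identity
$$v_j:=c_j^++(1+q_j)h_j=a_j+\sum_ih_iq_{ij}.\tag{5}$$

---
**Algorithm 1** COUPLEDSAMPLING (one trial)

1: Draw nodes $W\sim w/\kappa$ and $I\sim a/A$ independently.

2: Run a walk from $I$. At node $j$ it *stops* with probability $c_j^+/v_j$, *quits* with probability $h_j/v_j$, and moves to $k$ with probability $h_jq_{jk}/v_j$. Let $J$ be the node where it stops or quits.

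3: Output $X=\kappa y_W+A\,(y_J\mathbf 1_{\rm stop}-y_I)$.

---

The walk reads no opinions, so a trial takes at most three samples. When $c\ge0$, the walk stops at once and the algorithm reduces to INFLUENCESAMPLING.

**Lemma 4** *The output satisfies $EX=\mu$ and $\mathrm{Var}\,X\le3\kappa\ell$.*

Proof. By (5), the probabilities in Step 2 sum to one, and the walk visits only nodes with $v_j>0$. At each such node it ends with positive probability. The expected numbers of visits to these nodes are therefore the unique solution of
$$x_j=\frac{a_j}A+\sum_{i:\,v_i>0}x_i\frac{h_iq_{ij}}{v_i}.$$
By (5) the solution is $x_j=v_j/A$. So the walk stops at $j$ with probability $c_j^+/A$ and quits at $j$ with probability $h_j/A$. This gives $EX=w^Ty+(c^+-a)^Ty=\mu$.

For the analysis, let $Z=y_J$ if the walk stops and $Z=s_J$ if it quits. Consider the expressed opinion at the current node, replaced by $Z$ once the walk has ended. By (1) this process is a bounded martingale, so $E[Z\mid I]=y_I$. Hence
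$$A\,E(Z-y_I)^2=A\,(EZ^2-Ey_I^2)=c^Ty^2+h^Ts^2-w^Ty^2 .$$
By (2), $c^Ty^2=u^TBy^2\le u^Ts^2$. The right-hand side is thus at most $\nu^Ts^2\le\kappa$. The walk quits with probability $(\kappa-1)/A$, so
$$E(y_J\mathbf 1_{\rm stop}-y_I)^2\le\frac{\kappa}{A}+\frac{\kappa-1}A .$$
By independence, $\mathrm{Var}\,X\le\kappa^2+2\kappa A\le3\kappa\ell$. ∎

### 4.2 Subspace Sampling

When $\ell$ is very large, pairs are not enough, and we cancel errors within larger groups of respondents. To find a poll that works for all $s$, we first study *known, vector-valued* opinions and then apply the minimax theorem.

Let $S_1,\dots,S_n$ lie in the Euclidean unit ball of $\mathbb R^n$, and let $\bar S$ be their average. The vectors $Y_i=\sum_jR_{ij}S_j$ also lie in the unit ball, and
$$S_i=Y_i+\sum_jq_{ij}(Y_i-Y_j).\tag{6}$$
The terms of this sum can have very large total length. The next lemma shows that, on average, little of that length remains after projecting out a few of them. Let $\lambda=\sqrt{2\log n}$.

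**Lemma 5** *For every $\theta>0$ there are sets $J_i\subseteq V$ with $|J_i|\le300e^{4\theta^2}\log n$ such that the spaces $F_i=\mathrm{span}\{Y_j-Y_i:j\in J_i\}$ satisfy*
$$\frac1n\sum_{i,j}q_{ij}\,\mathrm{dist}(Y_j-Y_i,F_i)\le\frac{4\kappa\lambda}\theta .$$

Proof. *Step 1: cells of equal Gaussian mass.* Let $G$ be a standard Gaussian vector, and let $p_1,\dots,p_m$ be the distinct points among the $Y_i$. Consider the convex function
$$\Psi(b)=E\max_k\big(\langle G,p_k\rangle-b_k\big)+\frac1m\sum_kb_k,\qquad b\in\mathbb R^m .$$
It is unchanged by adding a constant to $b$, and it is at least $\frac1m\sum_kb_k-\min_kb_k$. So it attains its minimum. Ties in the maximum have probability zero, so $\partial\Psi/\partial b_k$ is $1/m$ minus the probability that $k$ attains the maximum. At a minimizer this probability is $1/m$ for every $k$.

Give each node the offset of its point, and call it $b_i$. Then every cell
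$$C_i=\{g:\ \langle g,Y_i\rangle-b_i\ge\langle g,Y_j\rangle-b_j\ \text{ for all }j\}$$
has Gaussian measure at least $1/n$. Let $G_i$ be $G$ conditioned on $C_i$, and let $m_i=EG_i$. The density of $G_i$ with respect to the law of $G$ is at most $n$. By Jensen's inequality,
$$e^{\|m_i\|^2}\le Ee^{\langle G_i,m_i\rangle}\le ne^{\|m_i\|^2/2},$$
so $\|m_i\|\le\lambda$.

*Step 2: the slacks are small on average.* Define
$$Z_{ij}=b_j-b_i-\langle G_i,Y_j-Y_i\rangle\ge0,\qquad\tau_{ij}=EZ_{ij}.$$
Since $\tau_{ij}\ge0$, we have $b_i-b_j\le2\lambda$ for all $i,j$. After a shift, $0\le b_i\le2\lambda$ for all $i$. By (6),
$$\sum_jq_{ij}\tau_{ij}=b_i-(Bb)_i+\langle m_i,S_i-Y_i\rangle\le4\lambda-(Bb)_i .$$
The left side is non-negative, $u\le\nu$, and $\nu^TBb=w^Tb\ge0$. Therefore
$$\frac1n\sum_{i,j}q_{ij}\tau_{ij}\le\sum_i\nu_i\sum_jq_{ij}\tau_{ij}\le4\kappa\lambda .\tag{7}$$

*Step 3: a large cell is thin in few directions.* Fix $i$ and start with $J_i$ empty. As long as some $j$ has $\mathrm{dist}(Y_j-Y_i,F_i)>\tau_{ij}/\theta$, add such a $j$ to $J_i$. Each addition raises $\dim F_i$, so the process ends. Once this is done for every $i$, inequality (7) gives the claimed bound on the distances. It remains to bound $k=|J_i|$.

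Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of the selected vectors, in order, and put $\xi_t=\langle G_i,e_t\rangle$. If $j$ is the $t$-th selected node, then $Y_j-Y_i$ equals $\Delta e_t$ plus a combination of $e_1,\dots,e_{t-1}$, where $\Delta>\tau_{ij}/\theta$. Hence
$$Z_{ij}/\Delta=\gamma_t-\xi_t,$$
where $\gamma_t$ is a function of the past $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$. This variable is non-negative and has mean less than $\theta$. By Markov's inequality, with probability at least $1/2$ the past satisfies
$$\gamma_t-E[\xi_t\mid\xi_{<t}]\le2\theta .$$

Fix such a past, and let $p=\Pr(N(0,1)>2\theta+1)$. We claim that the conditional law of $\xi_t$ has relative entropy at least $p$ with respect to $N(0,1)$.

- If $\gamma_t\le2\theta+1$, the law is supported on a set of Gaussian measure at most $1-p$. Its relative entropy is then at least $-\log(1-p)\ge p$.
- If $\gamma_t>2\theta+1$, the law has mean at least 1. A law with mean $x$ has relative entropy at least $x^2/2$, which here is at least $1/2\ge p$.

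The joint density of $(\xi_1,\dots,\xi_k)$ with respect to the standard Gaussian is at most $n$, so its relative entropy is at most $\log n$. The chain rule gives $kp/2\le\log n$. Finally,
$$p\ge\frac{e^{-(2\theta+2)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-4\theta^2-4}}{\sqrt{2\pi}},$$
so $k\le300e^{4\theta^2}\log n$. ∎

**Lemma 6** *For every integer $r\ge1$ there is a vector $z\in\mathbb R^V$ with at most $Cr\kappa^2\log n/\log2\kappa$ non-zero entries such that $\|\sum_iz_iY_i-\bar S\|^2\le8/r$. Here $C$ is an absolute constant.*

Proof. Apply Lemma 5 with $\theta=\frac12\sqrt{\log2\kappa}$, and put $g=4\kappa\lambda/\theta$. Then
$$|J_i|\le600\kappa\log n,\qquad g^2=\frac{128\kappa^2\log n}{\log2\kappa}.$$
Let $U_{ij}$ be the component of $q_{ij}(Y_i-Y_j)$ orthogonal to $F_i$, and let $g_i=\sum_j\|U_{ij}\|$. The $g_i$ have average at most $g$. By (6),
$$S_i=Y_i+f_i+\sum_jU_{ij}\qquad\text{with }f_i\in F_i .$$

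For independent uniform nodes $i_1,\dots,i_r$, the quantity
$$r\,\Big\|\frac1r\sum_tS_{i_t}-\bar S\Big\|^2+\frac1{rg}\sum_tg_{i_t}$$
has expectation at most 2. Fix nodes for which it is at most 2. Then $\frac1r\sum_tS_{i_t}$ is within $\sqrt{2/r}$ of $\bar S$. Also, $U=\frac1r\sum_{t,j}U_{i_tj}$ is a sum of vectors of total length at most $2g$.

If $U\ne0$, draw $k=\lceil2rg^2\rceil$ of these vectors independently, with probabilities proportional to their lengths. Divide each by its probability and take the average. The result has mean $U$ and mean squared error at most $4g^2/k\le2/r$. So some outcome $U'$ is within $\sqrt{2/r}$ of $U$. If $U=0$, take $U'=0$.

The vector $\frac1r\sum_t(Y_{i_t}+f_{i_t})+U'$ is within $2\sqrt{2/r}$ of $\bar S$. It is a linear combination of the $Y_j$ at the nodes $i_t$, the nodes in the sets $J_{i_t}$, and at most $k$ further nodes. Their number is at most $r(1+600\kappa\log n)+k$, which has the stated order because $\log2\kappa\le\kappa$. ∎

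The vector $z$ in Lemma 6 depends on the opinions. Randomization removes this dependence.

**Lemma 7** *For every integer $r\ge1$ there is a finitely supported distribution $\mathcal D_r$, depending only on the network, on vectors with at most $Cr\kappa^2\log n/\log2\kappa$ non-zero entries, such that*
$$E_{z\sim\mathcal D_r}(z^Ty-\mu)^2\le9/r\qquad\text{for all }s\in[0,1]^V .$$

Proof. Let $\mathcal E$ be the compact convex set of positive semidefinite $n\times n$ matrices with diagonal entries at most 1. For each $z$, the function
$$\phi_z(\Sigma)=(R^Tz-u)^T\Sigma\,(R^Tz-u)$$
is linear in $\Sigma$. Every $\Sigma\in\mathcal E$ is the Gram matrix of vectors $S_i$ in the unit ball, and then $\phi_z(\Sigma)=\|\sum_iz_iY_i-\bar S\|^2$.

By Lemma 6, the open sets $\{\phi_z<9/r\}$, for $z$ of the stated sparsity, cover $\mathcal E$. Take a finite subcover, indexed by a set $\mathcal Z$. Then $\max_{\Sigma\in\mathcal E}\min_{z\in\mathcal Z}\phi_z(\Sigma)\le9/r$. The minimax theorem for bilinear functions on compact convex sets gives a distribution $\mathcal D_r$ on $\mathcal Z$ with $E\phi_z(\Sigma)\le9/r$ for all $\Sigma\in\mathcal E$. Now take $\Sigma=ss^T$, for which $\phi_z(\Sigma)=(z^Ty-\mu)^2$. ∎

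---
**Algorithm 2** SUBSPACESAMPLING (one trial)

1: Draw $z\sim\mathcal D_r$ with $r=\lceil36/\epsilon^2\rceil$.

2: Sample the nodes with $z_i\ne0$ and output $z^Ty$.

---

### 4.3 The Sample Size

**Theorem 8** *For every network and all $\epsilon,\delta\in(0,1/2]$, there is a non-adaptive $(\epsilon,\delta)$-accurate algorithm with sample size*
$$O\left(\kappa\cdot\min\left\{\ell,\ \frac{\kappa\log n}{\log2\kappa}\right\}\cdot\frac{\log(1/\delta)}{\epsilon^2}\right).$$
*The bound $O(\kappa\ell\,\epsilon^{-2}\log(1/\delta))$ is attained in time polynomial in the size of the network's description and the sample size.*

Proof. By Lemma 4, the average of $\lceil12\kappa\ell/\epsilon^2\rceil$ trials of Algorithm 1 has mean squared error at most $\epsilon^2/4$. By Lemma 7, so does one trial of Algorithm 2. Apply Fact 3 to whichever takes fewer samples.

Algorithm 1 needs a solution of the linear program (4). The walk need not be simulated, since the law of its outcome from each starting node is obtained by one matrix inversion. ∎

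Combining Theorem 8 with Lemmas 1 and 2 gives a bound that can be read off the graph.

**Corollary 9** *On an undirected graph in which the average of $d_i\alpha_i$ is at most a constant times its minimum, the sample size is*
$$O\big(\min\{1/H_\alpha,\ \log n\}\cdot\epsilon^{-2}\log(1/\delta)\big).$$

The earlier bounds can be vacuous on this class. On the complete bipartite graph with sides $n/3$ and $2n/3$ and all $\alpha_i=1/n$, the coefficients on the larger side sum to $(n+1)/3$. Both $\ell$ and $\bar d$ are then $\Omega(n)$, while $\kappa\le4/3$.

**Remark 10** *The weaker bound $O(\kappa H_\alpha^{-1}\epsilon^{-2}\log(1/\delta))$ needs only an upper bound on $\kappa$, and no solution of (4).* Let $\bar q=1/H_\alpha-1$, which we may assume positive. Draw a uniform node $W$, and independently a pair $(I,J)$ with probability $q_{IJ}/(n\bar q)$. Then $y_W+\bar q\,(y_I-y_J)$ has mean $\mu$. By (2) and $u\le\nu$, its variance is at most
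$$1+\bar q\,\nu^T(s^2-By^2)=1+\bar q\,(\nu^Ts^2-w^Ty^2)\le1+\bar q\kappa\le\kappa/H_\alpha .$$

## 5. LOWER BOUND

We now show that Theorem 8 is nearly optimal in the worst case, already for undirected graphs with a common conformity parameter. Throughout this section,
$$0<\epsilon,\delta\le\frac1{200},\qquad6\le K\le L,\qquad n\ge\Big(\frac K{\epsilon\delta}\Big)^{100},\tag{8}$$
and $n$ is an upper bound on the number of nodes. Let $T$ be the largest even integer with
$$T\le\min\left\{\frac{2L}K,\ \frac{\log n}{18\log(K\log n)}\right\}.\tag{9}$$
By (8), both $K$ and $\log n$ are at most $n^{1/100}$. Hence $T\ge2$, and $T$ is at least half of the minimum in (9). Put
$$\beta=\frac{KT}6,\qquad\alpha=\frac1{1+\beta},\qquad D=\lceil6\beta^2\log n\rceil,\qquad M=D\lceil\epsilon^{-2}\rceil .$$
Every node will have conformity parameter $\alpha$, so that $B=(1+\beta)I-\beta P$. Note that $\beta\ge2$.

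### 5.1 The Network

Take a rooted tree of depth $T$ in which the root has $M$ children and every other internal vertex has $D$ children. The number of vertices at depth $t$ is $m_0=1$, and $m_t=MD^{t-1}$ for $t\ge1$. Let $N=4Dm_T^2$.

Replace each tree vertex by a *class* of nodes. The classes at depth $t$ have equal sizes and together form *layer* $t$. This layer has $N$ nodes if $t$ is even and $2N$ nodes if $t$ is odd.

Join each class to each of its child classes by a biregular bipartite graph with exactly $2N$ edges. This is possible because every class size divides $2N$, and the product of any two class sizes is at least $(4Dm_T)^2\ge2N$. Finally, make each leaf class a clique. The resulting graph is simple and connected.

A node has equally many neighbors in each class adjacent to its own. So a node in layer $t$, for $0<t<T$, has a fraction $p=1/(D+1)$ of its neighbors in the parent class. A node in layer $T$ has $2m_T$ neighbors in the parent class and $4Dm_T-1$ in its own class, so its fraction is at most $p$. The number of neighbors that a node has in each layer depends only on its own layer. Hence $B^T$ maps vectors that are constant on layers to such vectors. In particular, $c$ is constant on layers.

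**Lemma 11** *The network has at most $n$ nodes, and $\kappa\le K$, $\ell\le L$ and $1/\alpha\le L$.*

Proof. We have $32T\le D\le(K\log n)^3$ and $M\le2D\epsilon^{-2}$. So the number of nodes is
$$N(3T/2+1)\le2TN=8TM^2D^{2T-1}\le\epsilon^{-4}D^{3T}\le\epsilon^{-4}\sqrt n\le n .$$
By Lemma 1 and (9), both $\ell$ and $1/\alpha$ are at most $2\beta+1\le3\beta\le L$.

To bound $\kappa$, let $v=2/T$. Let $x$ spread mass $v$ evenly over each layer $t<T$, and mass $\beta v$ evenly over layer $T$. Each layer contains at most a fraction $v$ of the nodes, so $x\ge u$.

The vector $P^Tx$ has mass at most $v+p\beta v$ on a layer $t<T$. The sum of $B^Tx$ over this layer is thus at least $v-\beta^2pv\ge0$. On layer $T$, the vector $P^Tx$ has mass at most $v+\beta v$, so the sum of $B^Tx$ is at least $(1+\beta)\beta v-\beta(v+\beta v)=0$. Since $B^Tx$ is constant on layers, $B^Tx\ge0$. By (4), $\kappa\le\|x\|_1=2+K/3\le K$. ∎

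### 5.2 Two Opinion Distributions

Put independent $N(0,1/T)$ variables on the edges of the tree, and let $W_x$ be their sum along the path from the root to the vertex $x$. Let $\eta=128\epsilon/\beta$. Set $\eta_x=\eta$ at odd depths and $\eta_x=0$ at even depths. For a hidden sign $\sigma\in\{-1,1\}$ and a vertex $x$ at depth $t$, define
$$X_x=W_x+\sigma\eta_x,\qquad f_x=e^{-(T-t)/(2T)}\sin X_x .$$
Give every node in the class of $x$ the value $f_x$, and let
$$y=\tfrac12\mathbf 1+\tfrac18f,\qquad s=By=\tfrac12\mathbf 1+\tfrac18Bf .$$
Thus the sign is written in a small alternating shift, which the noise masks at every level of the tree.

**Lemma 12** *For either sign $\sigma$, with probability at least $1-2\delta$ we have both $s\in[0,1]^V$ and $\sigma(\mu-\frac12)>\epsilon$.*

Proof. We use the identity $E\sin(a+\zeta)=e^{-\mathrm{Var}(\zeta)/2}\sin a$ for a centered Gaussian $\zeta$.

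Let $x$ be an internal vertex at depth $t$. Given $W_x$, the values $f_{x'}$ at its children $x'$ are independent and lie in $[-1,1]$. Their conditional mean is $e^{-(T-t)/(2T)}\sin(W_x+\sigma\eta_{x'})$, which is within $\eta$ of $f_x$. By Hoeffding's inequality and a union bound, the average over the children is within $1/\beta$ of this mean for every internal $x$, except with probability $2ne^{-D/(2\beta^2)}\le2/n^2\le\delta$.

On this event $|f-Pf|\le\eta+1/\beta+2p$ at every node of an internal class. At nodes of leaf classes, $|f-Pf|\le2p$. Since $\beta\eta\le1$ and $2\beta p\le1$, we get $|Bf|\le4$ everywhere, and so $s\in[0,1]^V$.

Next, $\mu-\frac12=c^Tf/8$. Let $\chi$ be the indicator vector of the odd layers, so that $Ef=\sigma e^{-1/2}(\sin\eta)\chi$. The vector $B\chi$ equals $1+\beta$ on the odd layers and $-\beta$ on the even layers $t<T$. On layer $T$ it is at least $-\beta p\ge-1$. Hence
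$$c^T\chi=u^TB\chi\ge\frac{TN(1+\beta)-\beta TN/2-N}{2TN}\ge\frac\beta4 .$$
As $\eta\le1/2$, we have $e^{-1/2}\sin\eta\ge\eta/2$. It follows that $\sigma E[c^Tf]\ge\beta\eta/8=16\epsilon$.

The value of $f$ at the root is 0. So $c^Tf$ is a sum of $M$ independent terms, one for each subtree of the root. Because $c$ is constant on layers, each term is at most $\ell/M\le3\beta/M$ in absolute value. By Hoeffding's inequality, $\sigma c^Tf>8\epsilon$ except with probability at most $e^{-\epsilon^2M/\beta^2}\le\delta$. ∎

### 5.3 The Information in a Sample

**Lemma 13** *For any adaptive algorithm with sample size $Q$, the relative entropy between the laws of its output under $\sigma=1$ and $\sigma=-1$ is at most $8QT\eta^2$.*

Proof. We fix the algorithm's random choices and give it extra information. By convexity and data processing, it suffices to bound the relative entropy of the resulting transcript.

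We maintain a set $\mathcal U$ of tree vertices whose values $X$ have been revealed. It initially contains only the root, and it stays closed under lowest common ancestors. Suppose that the algorithm samples a node in the class of $x$. Let $z$ be the deepest vertex on the path from the root to $x$ whose subtree meets $\mathcal U$. We reveal $X_z$ and then $X_x$, skipping values that are already known. Both additions preserve closure, and $X_x$ determines the answer to the sample.

Each choice of vertex is a function of the values revealed earlier. We may therefore compute conditional laws as if the revealed set were fixed.

If $z\notin\mathcal U$, let $a$ be its nearest ancestor in $\mathcal U$. Let $b\in\mathcal U$ be the lowest common ancestor of the descendants of $z$ that lie in $\mathcal U$. By closure, the edge variables on the path from $a$ to $b$ affect the revealed values only through their sum. Suppose that $z$ is $i\ge1$ edges from $a$ and $j\ge1$ edges from $b$. Then $W_z$ is conditionally Gaussian with
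$$\text{mean }\ \frac{jW_a+iW_b}{i+j}\qquad\text{and variance }\ \frac{ij}{(i+j)T}\ge\frac1{2T}.$$
If $x\ne z$, the edge variables between $z$ and $x$ are independent of everything revealed so far. So $W_x$ is conditionally Gaussian with mean $W_z$ and variance at least $1/T$.

In both cases, substitute $W_{x'}=X_{x'}-\sigma\eta_{x'}$ at the revealed vertices $x'$. The new value of $X$ is then conditionally Gaussian, with a variance that is at least $1/(2T)$ and does not depend on $\sigma$. The part of its mean that depends on $\sigma$ is $\sigma$ times the difference of two numbers in $[0,\eta]$. So the two means differ by at most $2\eta$, and each revealed value contributes at most $4T\eta^2$ to the relative entropy. At most $2Q$ values are revealed, and the chain rule completes the proof. ∎

**Theorem 14** *Assume (8). There is a connected undirected graph with at most $n$ nodes and a common conformity parameter $\alpha\ge1/L$, with $\kappa\le K$ and $\ell\le L$, on which every $(\epsilon,\delta)$-accurate algorithm, adaptive or not, has sample size*
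$$\Omega\left(K\cdot\min\left\{L,\ \frac{K\log n}{\log(K\log n)}\right\}\cdot\frac{\log(1/\delta)}{\epsilon^2}\right).$$

Proof. Use the network of Lemma 11. Run an accurate algorithm with sample size $Q$ on the opinions of Section 5.2. If the answers become inconsistent with every $s\in[0,1]^V$, halt it with output $\frac12$. Guess $\sigma=1$ when the output exceeds $\frac12$, and $\sigma=-1$ otherwise. By Lemma 12, the guess is wrong with probability at most $3\delta$ under either sign.

The Bretagnolle–Huber inequality [18, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the relative entropy between the two hypotheses. With Lemma 13, this gives
$$8QT\eta^2\ge\log\frac1{12\delta}\ge\frac12\log\frac1\delta .$$
Since $\eta=768\epsilon/(KT)$, we get $Q=\Omega(K^2T\epsilon^{-2}\log(1/\delta))$. The claim follows from the choice of $T$ in (9). ∎

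**Remark 15** *Under (8), Theorems 8 and 14 determine the worst-case sample size over networks with $\kappa\le K$, $\ell\le L$ and at most $n$ nodes, up to a factor $O(1+\log\log n/\log K)$.* This uses the fact that the bound of Theorem 8 is non-decreasing in $\kappa$, $\ell$ and $n$. The factor is constant when $K\ge\log n$. When $n$ is unrestricted, the worst case is
$$\Theta\big(KL\,\epsilon^{-2}\log(1/\delta)\big).$$

The same theorems give the dependence on the harmonic mean, because the hard networks have $H_\alpha\ge1/L$, and every network has $\kappa\le1/H_\alpha$ and $\ell\le2/H_\alpha$. Among networks of any size with $H_\alpha\ge1/L$, the worst case is $\Theta(L\,\epsilon^{-2}\log(1/\delta))$ if we require $\kappa\le6$. With no restriction on $\kappa$, taking $K=L$ shows that it is $\Theta(L^2\epsilon^{-2}\log(1/\delta))$.

## 6. CONCLUSIONS

We removed the sign condition from the sampling theorem of Das et al. and identified the coverage number as the main cost of debiasing a poll on a known network. For a given coverage number, strong conformity costs at most a factor logarithmic in the size of the crowd. In the parameter range (8), the resulting bound is worst-case optimal up to $O(\log\log n)$.

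Two questions remain open. One is to close this last gap when $\kappa$ is small. The other is to sample efficiently from a distribution with the guarantee of Lemma 7, whose existence we obtained from the minimax theorem.
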